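# The border between Dyson's gas and the one-dimensional Coulomb gas: weakly confined β-ensembles and Coulomb gases in tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the border between the universality classes of Dyson's log gas and of the one-dimensional Coulomb gas. Consider $N$ positive eigenvalues, at any $\beta>0$, in a fixed potential $V$ for which $V(e^x)$ is convex, with a slowly varying curvature tending to $\rho_\infty\in[0,\infty]$. The threshold is $V\asymp\log^2\lambda$. If $\rho_\infty=\infty$, however slow the divergence, the spacings at each bulk rank converge to those of the sine process and the largest eigenvalue obeys the Tracy–Widom law. If $0<\rho_\infty<\infty$, the logarithms of the eigenvalues form a crystal that depends only on $\beta$ and $\rho_\infty$. If $\rho_\infty=0$, they become independent Gaussians. The middle case comes from a theorem on Coulomb gases in tubes of any dimension and any fixed width. At every temperature the homogeneous gas converges to a state whose period is exactly one particle and whose correlations decay exponentially. This state and its edge version give the local statistics for convex axial potentials whose curvature is slowly varying and bounded above and below. To leading exponential order, their tails are those of the one-dimensional gas.

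---

The local statistics of a large random matrix depend very little on the potential that confines its eigenvalues. We ask how weak the confinement may be before this universality is lost, and what takes its place. Consider the eigenvalue density

$$P(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^N e^{-\beta V(\lambda_i)},\qquad 0<\lambda_1<\dots<\lambda_N. \tag{1}$$

When $V$ is $N$ times a smooth regular potential, the bulk is described by the $\mathrm{Sine}_\beta$ process [1]. The soft edge is described by the $\mathrm{Airy}_\beta$ process, whose top point has the Tracy–Widom (TW) law [2]. Universality for general $\beta$ is proved in [3–8]. For $\beta=2$, bulk universality is also known for wide classes of fixed potentials of at least power growth [9].

The one-dimensional Coulomb gas (1d CG), with interaction $-|x|$, behaves differently. It is a crystal [10], and its rightmost particle does not follow the TW law [11]. Díaz Hernández Rojas, Hidalgo Calva and Pérez Castillo [12] derived the law of a particle of any rank in a convex potential. They found that it depends only on the local curvature and has cubic tails in the bulk, and they concluded that the 1d CG forms a class of its own. We show that this class contains Coulomb gases of every dimension when they are confined to a tube, that it contains ensembles of the form (1), and where it meets Dyson's class.

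Let $\Sigma$ be a probability space, the cross-section of the tube. Give $N$ particles $(x_i,\theta_i)\in\mathbb R\times\Sigma$, with $x_1<\dots<x_N$, the density proportional to $e^{-\mathcal H}$, where

$$\mathcal H=\beta\sum_i\big(U(x_i)-i\,x_i\big)+\beta\sum_{i<j}W(x_j-x_i;\theta_i,\theta_j). \tag{2}$$

Since $\sum_i ix_i=\frac12\sum_{i<j}|x_i-x_j|+\frac{N+1}2\sum_i x_i$, the case $W=0$ is the 1d CG. We take $U$ convex and define the optimal positions by $U'(\gamma_i)=i$, so that $U''$ is the local density. The measurable function $W$ need only satisfy, for some $c>0$ and every $\varepsilon>0$,

$$W(r;\cdot,\cdot)\ge -Ce^{-cr}\quad(r>0),\qquad W(r;\cdot,\cdot)\le C_\varepsilon e^{-cr}\quad(r\ge\varepsilon). \tag{3}$$

This covers the Coulomb gas in a tube whose cross-section is a compact connected manifold of unit volume, closed or with a smooth Neumann boundary. Its Green function is $-r/2+W$, with

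$$W=\int_0^\infty(4\pi t)^{-1/2}e^{-r^2/4t}\,\big(p_t(\theta,\theta')-1\big)\,dt,$$

where $p_t$ is the heat kernel of $\Sigma$. Condition (3) follows from $0\le p_t\le Ct^{-\dim\Sigma/2}$ for $t\le1$ and $|p_t-1|\le Ce^{-ct}$ for $t\ge1$.

We call the gas *homogeneous* when $U=\rho x^2/2$, and we then allow any interval of integers as labels. *Local convergence* means convergence in total variation on each finite set of labels.

**Theorem 1.** *Let $\beta,\rho>0$ and let $W$ satisfy (3).*

*(a) As $n\to\infty$, the homogeneous gases with labels $[-n,n]$ and $[-n,0]$ converge locally to laws $\mathsf B$ and $\mathsf E$, the bulk and edge crystals.*

*(b) Under $\mathsf B$ the sequence $(x_j-j/\rho,\theta_j)$ is stationary. The law of the point configuration is invariant under the axial translation by $t$ if $\rho t\in\mathbb Z$, and is singular to its translate otherwise. Two events determined by the particles in $\{x\le s\}$ and in $\{x\ge s+r\}$ have covariance $O(e^{-cr})$.*

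*(c) As $t\to\infty$, the logarithms of $\mathsf B(x_0>t)$, $\mathsf B(x_0<-t)$ and $\mathsf E(x_0<-t)$ are asymptotic to $-\beta\rho^2t^3/6$, and $\log\mathsf E(x_0>t)\sim-\beta\rho t^2/2$.*

*(d) Let $U=U_N$ be convex, the value $+\infty$ being allowed, with $\Lambda^{-1}\le U''\le\Lambda$ on $[\gamma_1-\Lambda^{-1},\gamma_N+\Lambda^{-1}]$ for a fixed $\Lambda$. Let $k=k_N\to\infty$ and suppose $U''(\gamma_k+\cdot)\to\rho$ uniformly on compact sets. Then $(x_{k+j}-\gamma_k,\theta_{k+j})_j$ converges locally to $\mathsf B$ if $N-k\to\infty$, and to $\mathsf E$ if $k=N$.*

In the notation of [12], $\beta=2\alpha$ and $\rho=v''/2\alpha$, and the exponents in (c) are exactly the ones found there. They depend neither on the dimension nor on the shape of the tube.

Aizenman, Jansen and Jung [13] proved that subsequential limits of Coulomb gases in tubes break translation symmetry. Their argument does not give convergence, periodicity or decay of correlations. To our knowledge, periodic limits were known only on the line [10] and, for logarithmic interactions, at even integer $\beta$ [14–16, 21]. Decay of correlations for the inhomogeneous gas on the line is treated in [17].

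We now return to (1) and set $x_i=\log\lambda_i$. The result is exactly (2), with $\Sigma$ a point and

$$U(x)=V(e^x)+(1-\beta^{-1})x,\qquad W(r)=-\log(1-e^{-r}). \tag{4}$$

Muttalib, Chen, Ismail and Nicopoulos [18] discovered new statistics in a solvable ensemble with $V\asymp\log^2\lambda$. Bogomolny, Bohigas and Pato [19] described its crystalline nature, and Choi and Muttalib [20] examined other powers of the logarithm. For $\beta=2$ and exactly quadratic $U$, Forrester [21] computed the limiting kernels and their degeneration to the sine and Airy kernels. Our result needs no solvability.

Let $V$ be independent of $N$, with $e^{-\beta V}$ integrable at the origin. Assume that $\rho(x)=\frac{d^2}{dx^2}V(e^x)$ is positive, $C^1$ and bounded as $x\to-\infty$, and that

$$\rho(x)\to\rho_\infty\in[0,\infty],\qquad \rho'(x)=o\big(\min(\rho(x),\rho(x)^2)\big)\qquad(x\to+\infty). \tag{5}$$

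Write $\rho_k=\rho(\gamma_k)$. We call $k=k_N$ a *bulk rank* if $k\to\infty$ and $(N-k)/(1+\rho_k)\to\infty$. This includes $k\sim cN$ for $0<c<1$.

**Theorem 2.** *Under these assumptions the following hold for every $\beta>0$, in the sense of finite-dimensional distributions.*

*(i) Let $\rho_\infty=\infty$. At every bulk rank, the spacings $\rho_k(x_{k+j+1}-x_{k+j})$ converge to those of the unit-intensity $\mathrm{Sine}_\beta$ process under its Palm measure. There are constants $c_N=\gamma_N+\log4+o(1)$ such that*

$$\big((2\rho_N)^{2/3}(x_{N-j}-c_N)\big)_{j\ge0}\longrightarrow \mathrm{Airy}_\beta .$$

*(ii) Let $0<\rho_\infty<\infty$. Then $(x_{k+j}-\gamma_k)_j$ converges to $\mathsf B$ at every bulk rank and to $\mathsf E$ for $k=N$. These laws depend only on $\beta$ and $\rho_\infty$.*

*(iii) Let $\rho_\infty=0$. At every bulk rank and for $k=N$, the variables $\sqrt{\beta\rho_k}\,(x_{k+j}-\gamma_{k+j})$ converge to independent standard Gaussians.*

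For $V=\log^p(1+\lambda)$ the three cases are $p>2$, $p=2$ and $1<p<2$. Growth like $\log^2\lambda\,\log\log\lambda$ already falls under (i). Part (ii) is a special case of Theorem 1(d). It extends to even potentials on $\mathbb R$ and radial ones on $\mathbb C$, with $\Sigma$ equal to two points or a circle and $W=-\log|1-e^{-r+\mathrm i(\theta-\theta')}|$.

The threshold is sharp. Since $\lambda_N>0$ and the TW law is unbounded below, a TW limit for $\lambda_N$ would force the fluctuations of $x_N$ to vanish, which fails in (ii) and (iii). Bulk spacings have at least cubic decay in (ii) and are asymptotically deterministic in (iii), whereas the hole probability of $\mathrm{Sine}_\beta$ decays like $e^{-ct^2}$ [1]. At the other extreme, as $\beta,\rho_\infty\to0$ with a fixed ratio, the rescaled crystals of (ii) converge to those with $W=0$ (Section S2). The laws of [12] are therefore limits of laws of β-ensembles.

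The 1d CG also explains (i). If the logarithm is cut at a mesoscopic distance $\ell$, the remainder acts as a one-dimensional Coulomb interaction plus a convex potential. The curvature of that potential, $4\rho/\ell$ in the bulk, is fixed by the local density and overwhelms the curvature of $U$. The principle of [12], that only the local curvature matters, then becomes Wigner–Dyson universality. We make this rigorous through an $L^1$ contraction for the spacings.

As a final remark, (i) describes spacings in the bulk, not positions, and it does not cover the intermediate ranks $1\ll N-k=O(\rho_k)$. The constants in Theorem 1 depend on the tube, so it makes no claim about crystallization in the whole plane or in space.

---

## Supplemental Information

Several ingredients have earlier sources. Lemma 1 is a superstability estimate in the manner of Ruelle [22]. The cuts of Section S2 combine a random-cluster expansion with a renewal structure, and an algebraic renewal structure appears in [15]. Local laws were derived from loop equations in [3, 23]. Coupling Dyson dynamics by a common noise is due to [24], and monotonicity of its spacings was used by Tsai [25]. Our use of the Brascamp–Lieb inequality [26] is close to that in [27].

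Throughout, $\Psi_i(x)=\beta\int_{\gamma_i}^x(U'-i)\ge0$, so that $\mathcal H=\sum\Psi_i(x_i)+\beta\sum W$ up to a constant.

### S1. An energy bound

Consider a Hamiltonian $\sum\Psi_i(x_i)+\beta\sum W$ with a finite interval of labels and with $\Lambda^{-1}\le\gamma_{i+1}-\gamma_i\le\Lambda$. Let $\hat x$ be the projection of $x$ on $\mathcal I=[\min\gamma_i-\Lambda^{-1},\max\gamma_i+\Lambda^{-1}]$. We call the system *admissible* if

$$\Psi_i(x)\ge c(\hat x-\gamma_i)^2+c|x-\hat x|\ \text{ on }\mathbb R,\qquad \Psi_i(x)\le C(x-\gamma_i)^2\ \text{ on }\mathcal I .$$

The $\Psi_i$ need not come from a single $U$. The systems of Theorem 1 are admissible, and all bounds below are uniform over admissible systems with given constants. In Sections S1 and S2 we write $u_i=\hat x_i-\gamma_i$. Note that $x_j-x_i\ge\hat x_j-\hat x_i$ for $i<j$.

**Lemma 1.** *For each $\nu\in(0,1)$ there are $M,C$ such that, for every label $k$ and $t\ge0$,*

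$$\mathbb P\Big(\sum_{i\in I}\Psi_i(x_i)\ge M|I|+t\ \text{ for some interval }I\ni k\Big)\le Ce^{-\nu t}.$$

*Proof.* Only constants written $C_M$ depend on $M$. Put $s=\sqrt{M/c}$ and fix an integer $L>2\Lambda s$. After changing $t$ by a constant, we may consider only intervals that contain all labels within distance $L$ of $k$. Among them let $I=[a,b]$ maximize $\sum_I(\Psi_i-M)$. Then $\Psi_{a-n},\Psi_{b+n}\le Mn$, and so $|u_{a-n}|,|u_{b+n}|\le s\sqrt n$, for all $n\ge1$. Call such an exterior *tempered*. Fix $I$ and a tempered exterior, and let $\mathcal H_I$ be the part of $\mathcal H$ that involves $I$.

For $i<j$,

$$e^{-c(x_j-x_i)}\le e^{-c(j-i)/2\Lambda}+\mathbf 1\{4\Lambda|u_i|\ge j-i\}+\mathbf 1\{4\Lambda|u_j|\ge j-i\}.$$

By (3), the interaction within $I$ is thus at least $-C\sum_I(1+|u_i|)$. Temperedness gives $\sum_{j>b}e^{-c(x_j-x_{b+1})}\le C_M$, and likewise on the left. So the interaction with the exterior is at least $-C_M(1+\max_I|u_i|)$. Hence

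$$\mathcal H_I\ge\frac{1+\nu}2\sum_I\Psi_i-C|I|-C_M. \tag{S1}$$

For a lower bound on the partition function, note that $x_{a-1}\le\gamma_{a-1}+s$ and $x_{b+1}\ge\gamma_{b+1}-s$. Put

$$y_i=\gamma_i+\Big(s-\frac{i-a}{2\Lambda}\Big)_+-\Big(s-\frac{b-i}{2\Lambda}\Big)_+,$$

omitting a bracket if there is no exterior on that side. When $|x_i-y_i|\le1/8\Lambda$ for all $i\in I$, every spacing adjacent to a particle of $I$ is at least $1/4\Lambda$, and $\mathcal H_I\le C|I|+C_M$. Thus $\int e^{-\mathcal H_I}\ge e^{-C|I|-C_M}$.

With (S1), the conditional probability of $\sum_I\Psi_i\ge M|I|+t$ is at most $C_Me^{(C-\nu M)|I|-\nu t}$. Take $M$ large and sum over $I\ni k$. ∎

### S2. Cuts and the proof of Theorem 1

**Lemma 2.** *Suppose two admissible systems have the same $\beta W$, and the same labels, $\gamma_i$ and $\Psi_i$ within distance $n$ of an interval $I$. Then their marginals on $I$ differ by at most $Ce^{-cn}$ in total variation. Within one system, two events determined by the labels $\le k$ and $>k+n$ have covariance $O(e^{-cn})$.*

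*Proof.* Call a pair $i<j$ *far* if $x_j-x_i\ge(j-i)/2\Lambda$. For far pairs, $\beta|W|\le w_{j-i}:=Ce^{-c(j-i)}$. Given the particles, declare each far pair *closed*, independently, with probability $e^{\beta W-w_{j-i}}\ge e^{-2w_{j-i}}$. All other pairs are *open*. In the joint density, a closed pair has the constant weight $e^{-w_{j-i}}$.

Call $m$ a *cone site* if

$$|u_i|\le\frac{|i-m-\frac12|}{2\Lambda}\quad\text{for all }i. \tag{S2}$$

This forces every pair $i\le m<j$ to be correctly ordered and far. Call $m$ a *cut* if, in addition, all these pairs are closed. The joint density factorizes at a cut. Condition (S2) at a cut also implies, for the labels on one side of it, the corresponding inequalities for any site on the other side.

Sample the two systems independently. If they have common cuts on both sides of $I$ within distance $n$, exchange the particles and the marks between the two nearest ones. No cut is needed on a side where both systems end. The exchange preserves the joint density and the set of common cuts, so it is a measure-preserving involution. For the covariance bound, take two copies of one system and exchange everything beyond the first common cut after $k$.

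It remains to show that $n$ consecutive labels contain a common cut with probability at least $1-Ce^{-cn}$.

*There are many common cone sites.* Among these labels choose centres $m$ at spacing $\lceil7\Lambda^2\rceil L$, at distance more than $L+1$ from the ends. The *core* of $m$ is $\{|i-m-\frac12|<L\}$. Call $m$ *good* if both copies satisfy (S2) outside its core.

Let $k_0$ be the middle label. By Lemma 1, except with probability $Ce^{-cn}$, we have $\sum_{|i-k_0|\le r}u_i^2\le Cr$ for all $r\ge n$. For large $n$, labels with $|i-k_0|\ge n$ then spoil no centre. A label that spoils a centre has $|u_i|\ge L/2\Lambda$ and spoils at most $Cu_i^2/L^2$ of them. So at most $Cn/L^2$ centres are bad. For a large fixed $L$, at least half are good.

By ordering, particles in the core of a good centre have $|u_i|\le3\Lambda L$, and so they cannot spoil another centre. The event that the set of good centres equals $G$ therefore depends only on the particles outside the cores of $G$. Condition on it and on those particles.

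Given everything outside one such core, (S2) holds inside it with probability at least $p(L)>0$. Indeed, the conditional partition function is at most $C_L$. The configurations

$$u_i=-\frac{i-m-\frac12}{2\Lambda}+\operatorname{sgn}\big(i-m-\tfrac12\big)\,\epsilon_i,\qquad 0\le\epsilon_i\le\frac1{8\Lambda},$$

satisfy (S2), have spacings at least $1/4\Lambda$, and have energy at most $C_L$. Comparison with Bernoulli variables gives $cn$ common cone sites, except with probability $Ce^{-cn}$.

*One of them is a common cut.* Fix the particles and visit the common cone sites from left to right. At each one, reveal the unrevealed pairs that cross it in the two copies. All are closed with probability at least $\exp(-4\sum_rrw_r)>0$. Otherwise, advance by at least the length of the longest open pair, which has a uniformly exponential tail. Every revealed pair that crosses the next site is then closed. The number of cone sites passed before the first success thus has a bounded exponential moment. ∎

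*Proof of Theorem 1.* Lemma 2 shows that the homogeneous gases are Cauchy, which is (a). It also shows that $(x_j-j/\rho,\theta_j)$ is stationary and exponentially mixing under $\mathsf B$. By Lemma 1, except with probability $Ce^{-cr}$, the particles in $\{x\le s\}$ have labels below $\rho(s+r/3)$ and those in $\{x\ge s+r\}$ have labels above $\rho(s+2r/3)$. This gives the covariance bound.

The quantity $\lim n^{-1}\sum_{j=1}^n(x_j-j/\rho)$ modulo $1/\rho$ does not depend on where the labelling starts. It is almost surely constant, and a translation by $t$ adds $t$ to it. This proves (b).

If $x_0>t$ in the bulk, ordering forces $\sum_{0\le i\le\rho t}\Psi_i\ge\beta\rho^2t^3/6$. Lemma 1 with $\nu\uparrow1$ gives the upper bound in (c). For the lower bound, take $I=[-3\rho t,3\rho t]$. By Lemma 1 its exterior is tempered, for a large $M$, with probability at least $1/2$. By (S1), the conditional partition function is then at most $e^{Ct}$.

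Modify the trial configuration of Lemma 1 by replacing $i/\rho$ with $\max(i/\rho,\,t+1+\varepsilon i/\rho)$ for $i\ge0$, and use boxes of width $c\varepsilon$. Its energy is $\beta\rho^2t^3/(6(1-\varepsilon))+O_\varepsilon(t^2)$, and $\varepsilon$ is arbitrary. The left tails are treated in the same way. For $\mathsf E(x_0>t)$, use $\Psi_0\ge\beta\rho t^2/2$ for the upper bound and move only the last particle for the lower bound.

For (d), shift $k$ and $\gamma_k$ to $0$. Form a hybrid admissible system by replacing $\gamma_i,\Psi_i$ with their homogeneous values for $|i|\le n$. By Lemma 2, its marginal on a fixed set of labels is within $Ce^{-cn}$ of that of the crystal. For fixed $n$, the ratio of the unnormalized true and hybrid densities tends to $1$ uniformly for bounded $(x_i)_{|i|\le n}$. These variables are tight under both laws by Lemma 1, so the two laws merge in total variation. Now let $n\to\infty$. ∎

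Finally, in the variable $\rho x$ the homogeneous gas with the interaction (4) has density $1$, inverse temperature $\beta/\rho$ and interaction $\rho W(r/\rho)$. As $\rho\to0$, this interaction tends to zero and satisfies (3) uniformly. Dominated convergence in finite systems and Lemma 2 give the convergence to the $W=0$ crystals stated in the main text.

### S3. A virial bound and the proof of Theorem 2(iii)

From now on we assume (4) and (5), and write $u_i=x_i-\gamma_i$ and $D_i=U'(x_i)-i$. For every $\varepsilon>0$,

$$1+\rho(y)\le C_\varepsilon(1+\rho(x))\,e^{\varepsilon|x-y|}\qquad(x,y\in\mathbb R). \tag{S3}$$

The Hamiltonian is convex on the ordered chamber. The density vanishes at collisions, so integration by parts gives

$$\mathbb E\sum_i\xi_i\,\partial_i\mathcal H=\mathbb E\sum_i\partial_i\xi_i . \tag{S4}$$

Let $\tau(x)=x$ if $\rho_\infty=\infty$, and $\tau=U'$ if $\rho_\infty=0$. In both cases $\tau$ is increasing and Lipschitz. Put

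$$t_i=\tau(x_i)-\tau(\gamma_i),\qquad \omega_i=e^{-\delta|\tau(\gamma_i)-\tau(\gamma_k)|/2},\qquad \tau^*(x)=\sup_y\tau'(y)e^{-|x-y|/8}.$$

**Lemma 3.** *For a small fixed $\delta>0$, uniformly in $k\le N$,*

$$\mathbb E\sum_i\omega_iD_i\sinh(\delta t_i)\le C\,\mathbb E\sum_i\omega_i(1+\rho_i)\,\tau^*(x_i)\,\mathbf 1\{\delta|t_i|\le1\}.$$

*Proof.* Apply (S4) to $\xi_i=h_i(x_i)$, where $h_i(x)=\omega_i\sinh(\delta(\tau(x)-\tau(\gamma_i)))$. All terms are integrable for small $\delta$. We obtain

$$\mathbb E\sum_i\xi_iD_i=\mathbb E\sum_{i<j}\frac{\xi_j-\xi_i}{e^{x_j-x_i}-1}+\frac1\beta\,\mathbb E\sum_ih_i'(x_i).$$

Since $|\sinh|\le\cosh$, the number $h_i(x)$ decreases with $i$. Hence $\xi_j-\xi_i\le h_l(x_j)-h_l(x_i)$ for either $l\in\{i,j\}$. A pair at distance $r$ therefore contributes at most $C\delta\,\omega_l\cosh(\delta t_l)\,\tau^*(x_l)\,e^{-r/2}$.

Charge each pair to the member $l$ with the larger $|D_l|$. By (S3), a partner $j$ within distance $r$ satisfies

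$$|j-l|\le2|D_l|+|U'(x_j)-U'(x_l)|\le2|D_l|+C(1+\rho(x_l))e^{r/4}.$$

Also $1+\rho(x_l)\le C(1+\rho_l+|D_l|)$, again by (S3). Thus

$$\mathbb E\sum_i\omega_iD_i\sinh(\delta t_i)\le C\delta\,\mathbb E\sum_i\omega_i\cosh(\delta t_i)\,\tau^*(x_i)\,(1+\rho_i+|D_i|),$$

with $C$ independent of $\delta$. If $\delta|t_i|>1$, then $|D_i|\ge c(1+\rho_i)$ and $\cosh(\delta t_i)\le2|\sinh(\delta t_i)|$. For small $\delta$ these terms are absorbed by the left side, all of whose terms are nonnegative. ∎

*Proof of Theorem 2(iii).* Here $t_i=D_i$ and $\tau^*(x)\to0$ as $x\to\infty$, so the right side of Lemma 3 tends to $0$. With probability tending to one, $|D_i|\le1/4$ on any fixed window around $k$, and $|D_i|\le|i-k|/2+C$ for all $i$.

Fix a window of labels. Condition on the other particles, satisfying these bounds for a sufficiently large second window, and restrict to the box $|D_i|\le1/4$ in the first. There the ordering is automatic. For $i$ in the window we have $|x_j-x_i|\ge c|j-i|$, and this distance diverges for each fixed $j-i\neq0$. The interaction terms therefore vanish uniformly, and the conditional density is proportional to $(1+o(1))\prod e^{-\Psi_i}$.

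By (5), $\rho(x)/\rho_k\to1$ on the box, whose sides have length of order $\rho_k^{-1}\gg\rho_k^{-1/2}$. The Gaussian limit follows. ∎

**Lemma 4.** *If $\rho_\infty=\infty$, then $\mathbb P(|u_k|>C+t)\le2e^{-c\rho_k(1+t)}$ for all $k\le N$ and $t\ge0$.*

*Proof.* Lemma 3 and (S3) give

$$\sum_i\omega_i\rho_i\,\mathbb E\cosh(\delta u_i)\le C\rho_k^2. \tag{S5}$$

We first bound the top particle. Let $Z_N$ be the partition function of $\sum\Psi_i+\beta\sum W$. Since $W\ge0$, the density of $x_N$ is at most $e^{-\Psi_N}Z_{N-1}/Z_N$.

Insert a point $x$ into a configuration $y$ of $N-1$ particles, $n(x)$ of which lie above $x$. By the rearrangement inequality, the energy increases by at most $\Psi_N(x)+\beta\sum_jW(|x-y_j|)$. For each value of $n(x)$, every $N$-particle configuration arises once. Hence

$$\frac{Z_N}{Z_{N-1}}\ge\mathbb E\int_{\gamma_N}^{\gamma_N+1}2^{-n(x)-1}\,e^{-\Psi_N(x)-\beta\sum_jW(|x-y_j|)}\,dx .$$

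Jensen's inequality, with (S3) and (S5) for $N-1$ particles, gives

$$\log(Z_{N-1}/Z_N)\le C\rho_N+C\sum_j\mathbb Ee^{\delta(y_j-\gamma_N)}\le C\rho_N.$$

Since $\Psi_N(\gamma_N+u)\ge c\rho_N(u-1)$, the variable $u_N$ is tight from above.

If $u_k<-t$, ordering gives $u_i<-t+C$ for at least $c\rho_k$ neighbouring labels, so (S5) bounds the lower tail of $u_k$. The same argument bounds the upper tail when $N-k\ge\rho_k$. Otherwise we use $u_k\le u_N+C$. Thus $\mathbb P(|u_k|\le C_1)\ge1/2$ for some $C_1$.

By Prékopa's theorem, $u_k$ has a density $e^{-\varphi}$ with $\varphi''(u)\ge\beta\rho(\gamma_k+u)$ in the sense of distributions. By unimodality its mode lies in $[-3C_1,3C_1]$. So $|\varphi'|\ge c\rho_k$ for $|u|\ge3C_1+1$, and the bound follows. ∎

### S4. The density at mesoscopic scales

Let $\rho_\infty=\infty$, and let $k$ be a bulk rank or $k=N$. Write $\rho=\rho_k$ and translate so that $\gamma_k=0$. An event is *overwhelming* if its complement has probability $O(\rho^{-p})$ for every $p$.

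By Lemma 4 it is overwhelming that

$$|u_j|\le C\ \text{ if }|\gamma_j|\le\log\rho,\qquad |u_j|\le C+|\gamma_j|/2\ \text{ for all }j. \tag{S6}$$

In the union bound, (S3) gives $\rho_j\ge c_p\sqrt\rho$ for $|\gamma_j|\le p\log\rho$, and $\rho_j\ge c$ suffices for the other labels.

On this event $\sum_je^{-|x_j|/4}\le C\rho$. Lemma 4 also shows that this sum, and $e^{|x_j|}$ for $|j-k|\le\rho$, have moments polynomial in $\rho$. Any quantity bounded by a polynomial in them and in $\rho$ therefore has negligible expectation outside an overwhelming event.

Set

$$\ell=\rho^{-3/5},\qquad R=\lfloor\rho^{9/10}\rfloor,\qquad \kappa(r)=\min(r^{-2},\ell^{-2}),\qquad K^0(x)=\sum_{|x_j-x|\le1}\kappa(x-x_j).$$

**Lemma 5.** *The following hold uniformly on an overwhelming event. Intervals of length $\ell$ in a fixed compact set contain $O(\rho\ell)$ particles. For $|l|\le R$ and $x\in[x_{k+l},x_{k+l+1}]$,*

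$$K^0(x)=(1+o(1))\times\begin{cases}\rho\displaystyle\int_{\mathbb R}\kappa(y)\,dy&\text{in the bulk},\\[2mm] \dfrac{2\rho}\pi\displaystyle\int_0^\infty\kappa(d_l-y)\sqrt y\,dy&\text{at the edge},\end{cases} \tag{S7}$$

*where $d_l=(3\pi|l|/4\rho)^{2/3}$, and only $l<0$ occurs at the edge. At the edge, also $x_N=\log4+o(1)$.*

*Proof. Step 1: a loop equation.* For $z=E+\mathrm i\eta$ put $c_z(x)=\frac12\coth\frac{z-x}2$ and

$$S(z)=\frac1\rho\Big[\sum_jc_z(x_j)+\frac{N+1}2-U'(E)\Big].$$

Take $|E|\le L$ and $\eta_0:=\rho^{-2/3}\le\eta\le1$. Constants may depend on $L$. We have

$$\beta^{-1}\partial_i\mathcal H=U'(x_i)-\frac{N+1}2-\sum_{j\ne i}c_{x_i}(x_j),\qquad \big(c_z(y)-c_z(x)\big)c_y(x)=c_z(x)c_z(y)-\frac14 .$$

Let $\xi=c_z-c_{E+\mathrm i\pi}$ and $\mathcal W=\beta^{-1}\sum_i\xi(x_i)\partial_i\mathcal H$. These two identities, with $c_z'=c_z^2-\frac14$, give

$$\rho^2S(z)^2=\rho^2S(E+\mathrm i\pi)^2+2\sum_j\xi(x_j)\big(U'(x_j)-U'(E)\big)+\sum_j\xi'(x_j)-2\mathcal W. \tag{S8}$$

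Put

$$Y=\sum_j\Big|\sinh\frac{z-x_j}2\Big|^{-2}=\frac{4\rho\,|\operatorname{Im}S(z)|}{\sin\eta}.$$

The formula $\coth A-\coth B=\sinh(B-A)/(\sinh A\sinh B)$ and (S3) yield

$$\sum_j|\xi'(x_j)|\le CY,\qquad \sum_j(1+\rho(x_j))|\xi(x_j)|^2\le C\rho Y,\qquad \sum_{i<j}\frac{|\xi(x_i)-\xi(x_j)|^2}{\sinh^2\frac{x_j-x_i}2}\le CY^2 .$$

For $|t|\le c\eta^2$, the map $x\mapsto x+t\operatorname{Re}\xi(x)$ has derivative in $[\frac12,\frac32]$ and moves points by at most $1$. Change variables by it in the partition function and expand $\mathcal H$ to second order. This gives

$$\mathbb E\exp\big(-t\beta\operatorname{Re}\mathcal W-C|t|Y-Ct^2(Y+\rho)^2\big)\le1,$$

and the same holds for the imaginary part.

Apply Markov's inequality at level $e^{\log^2\rho}$ for all dyadic $|t|\in[\rho^{-3},c\eta^2]$ and all $z$ in a polynomially fine grid. On (S6), the terms of (S8) are Lipschitz in $z$ with polynomial constants. Choosing $|t|\asymp\min(c\eta^2,(Y+\rho)^{-1})$, we find that overwhelmingly, for all our $z$,

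$$|\mathcal W|\le C\log^2\!\rho\,(Y+\rho+\eta^{-2}).$$

On (S6), the first two terms on the right of (S8) are $O(\rho^2)$. Hence $|S|\le C$, and intervals of length $\eta$ contain $O(\rho\eta)$ particles. This proves the first assertion.

Now replace $\xi(x)$ in the second term by its value $1/\sinh(E-x)$ at $\eta=0$. Each summand changes by at most $C\rho\eta\, e^{-|x_j|/2}/\min(1,|z-x_j|)$. We obtain

$$|S(z)^2-q(E)|\le C\eta\log\frac2\eta+C\log^2\!\rho\,\Big(\frac{|\operatorname{Im}S(z)|}{\rho\eta}+\rho^{-2/3}\Big), \tag{S9}$$

where $q$ is the real function

$$q(E)=S(E+\mathrm i\pi)^2-\frac2{\rho^2}\sum_j\frac{U'(x_j)-U'(E)}{\sinh(x_j-E)} .$$

Our overwhelming event consists of (S6) and these bounds for all integers $L$ up to a slowly diverging limit.

*Step 2: the macroscopic limit.* Take any sequence of configurations in these events. Along a subsequence, $\rho^{-1}(\#\{x_j\le x\}-k)$ converges to a nondecreasing function $F$. By (S6), $F(x)-x$ is bounded in the bulk. At the edge, $F(x)-\min(x,0)$ is bounded and $F$ vanishes for large $x$. Moreover $S(z)\to s(z)+\mathrm i\eta$, where

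$$s(z)=-z-\int\frac{F(x)\,dx}{4\sinh^2\frac{z-x}2}.$$

Since $U''/\rho\to1$ and $U'''/\rho\to0$ locally uniformly, $q$ converges in $C^1_{\rm loc}$ to a function $q_\infty$. By (S9), $s$ extends continuously from above to the real axis, where $s^2=q_\infty$. Stieltjes inversion gives $F'=\sqrt{(q_\infty)_-}/\pi$.

On a component of $\{q_\infty>0\}$, $s$ is real, $s'\le-1$, and $s$ vanishes at each finite endpoint. So there is no bounded component. By the bounds on $F$, this set is empty in the bulk and is a half-line $(b,\infty)$ at the edge.

On the strip $0<\operatorname{Im}z<2\pi$ define

$$s_0=-\mathrm i\pi\ \ \text{(bulk)},\qquad s_0(z)=b-z-2\log\big(1+\sqrt{1-e^{b-z}}\big)\ \ \text{(edge)}.$$

The difference $h=s-s_0$ satisfies $h(x+2\pi\mathrm i)=\overline{h(x)}$. It is imaginary where $q_\infty\le0$ and real elsewhere on the axis. Thus $h^2$ extends to an entire $2\pi\mathrm i$-periodic function.

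The bounds on $F$ give $|h|\le C/\operatorname{dist}(z,\mathbb R+2\pi\mathrm i\mathbb Z)$. Since $|h|^{1/2}$ is subharmonic, $h^2$ is bounded, hence constant. The boundary conditions then force $h=0$. At the edge $s(z)+z\to0$ as $E\to+\infty$, which gives $b=\log4$.

All subsequences have the same limit. So, uniformly on our event, $q\to-\pi^2$ in the bulk. At the edge, $q$ has a zero $b_N\to\log4$ with $q(E)=(4+o(1))(E-b_N)$ for $E-b_N=o(1)$. It is bounded away from zero on compact subsets of $(\log4,\infty)$, where it is positive.

*Step 3: the scale $\ell$.* Take $\eta=\eta_0$ and $\epsilon=\rho^{-1/3}\log^3\rho$. Then (S9) gives

$$|S^2-q|\le\epsilon\,(|\operatorname{Im}S|+\rho^{-1/3}),\qquad\text{whence}\qquad|\operatorname{Im}S|=\sqrt{q_-}+O(\epsilon). \tag{S10}$$

Here $\rho|\operatorname{Im}S|/\pi=\sum_j\mathcal P(E-x_j)$, where $\mathcal P(r)=\sin\eta_0/(2\pi(\cosh r-\cos\eta_0))$ is an approximate identity of width $\eta_0\ll\ell$. Since $\kappa*\mathcal P=(1+o(1))\kappa$ uniformly,

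$$K^0(x)=(1+o(1))\frac\rho\pi\int_{x-1}^{x+1}\kappa(x-E)\sqrt{q_-(E)}\,dE+O(\rho\epsilon/\ell). \tag{S11}$$

This proves (S7) in the bulk.

At the edge, let $b_N+\rho^{-0.64}\le E\le C$. Then $|\operatorname{Re}S|\gg\epsilon$, and the imaginary part of the first bound in (S10) gives $|\operatorname{Im}S|=o(\rho^{-1/3})$. A particle at $E$ would give $|\operatorname{Im}S|\ge c\rho^{-1/3}$. Hence $x_N\le b_N+\rho^{-0.64}$.

For $\rho^{-0.62}\le d=o(1)$ we have $\eta_0\ll d$ and $\epsilon\ll\sqrt d$. Integrating (S10) on the scale $d$ then gives $\#\{x_j>b_N-d\}=(1+o(1))\,4\rho d^{3/2}/3\pi$. Consequently

$$b_N-x_{N+l}=(1+o(1))d_l+o(\ell)\qquad(-R\le l\le0).$$

Insert this in (S11). The main term has order $\rho\sqrt{d_l+\ell}/\ell$, and $\epsilon\ll\sqrt\ell$. This proves (S7) at the edge. ∎

### S5. Comparison of spacings and the proof of Theorem 2(i)

Let $y_1<\dots<y_n$ be the Gaussian ensemble, with density proportional to $\prod_{i<j}|y_i-y_j|^\beta e^{-\beta n\sum y_i^2/4}$. Take $n=\lfloor\pi\rho\rfloor$ in the bulk and $n=\lfloor2\rho\rfloor$ at the edge. We use three known facts, valid for all $\beta>0$.

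- **(G1)** For each $\varepsilon>0$ and large $n$, except with probability $e^{-n^c}$, every $y_j$ is within $n^{\varepsilon-2/3}\min(j,n+1-j)^{-1/3}$ of the $j/n$ quantile of the semicircle law on $[-2,2]$ [3].
- **(G2)** If $E_n\to0$, the points $(n/\pi)(y_j-E_n)$ converge to the unit-intensity $\mathrm{Sine}_\beta$ process [1].
- **(G3)** The sequence $(n^{2/3}(y_{n-j}-2))_{j\ge0}$ converges to $\mathrm{Airy}_\beta$ [2].

Let $k'=n$ at the edge and $|k'-n/2|\le R$ in the bulk. Put $g_l=x_{k+l+1}-x_{k+l}$ and $g^G_l=y_{k'+l+1}-y_{k'+l}$.

**Lemma 6.** *For each $\sigma>1$ there are two couplings under which, respectively,*

$$\mathbb E\sum_{|l|\le R/2}(g_l-\sigma g_l^G)_+\qquad\text{and}\qquad\mathbb E\sum_{|l|\le R/2}(\sigma^{-1}g^G_l-g_l)_+$$

*are $o(\rho^{-1})$ in the bulk, uniformly in $k'$, and $o(\rho^{-2/3})$ at the edge.*

*Proof.* Shift the labels so that $k$ and $k'$ become $0$. Let $(x,\tilde x)$ be our gas and $\sigma y$ for the first bound, and $\sigma^{-1}y$ and our gas for the second. Each is a gas at inverse temperature $\beta$ with a convex external potential, denoted $U$ in both. The pair potential $w(r)$ is $-\log\sinh(|r|/2)$ or $-\log|r|$.

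*Step 1: splitting the force.* Put $\phi(r)=(\ell-r)_+^2/(r\ell^2)$, so that $-\phi'(r)=(r^{-2}-\ell^{-2})_+$ is nonincreasing. The pair force is

$$-w'(r)=\operatorname{sgn}(r)\Big(\phi(|r|)+\frac2\ell\Big)-\int_0^r\big(w''(s)+\phi'(|s|)\big)\,ds .$$

Define

$$P_l=\sum_{i\le l<j}\phi(x_j-x_i),\qquad K(x)=U''(x)+\sum_j\big(w''(x-x_j)+\phi'(|x-x_j|)\big)>0,$$

and let $K_l$ be the average of $K$ over $[x_l,x_{l+1}]$. Writing now $g_l=x_{l+1}-x_l$, and $\Delta$ for the discrete Laplacian,

$$\beta^{-1}(\partial_l-\partial_{l+1})\mathcal H=-\Delta P_l+\frac4\ell-K_lg_l. \tag{S12}$$

The same holds with tildes.

Overwhelmingly, $K=K^0+O(\rho)$ on the relevant intervals. By (G1), the ensembles $\sigma^{\pm1}y$ satisfy (S7) with $\kappa(\cdot)$ replaced by $\kappa(\sigma^{\pm1}\cdot)$. Now $\kappa$ is nonincreasing in $|r|$, and a fixed fraction of each integral in (S7) comes from the region $|r|\ge\sigma\ell$, where dilation multiplies it by $\sigma^{\mp2}$. Hence, overwhelmingly and for all $|l|\le R$,

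$$K_l\ge\tilde K_l\ge\begin{cases}c\rho/\ell&\text{in the bulk},\\ c\rho/\sqrt\ell&\text{at the edge}.\end{cases} \tag{S13}$$

*Step 2: a pressure bound.* Let $P_l^*$ be the sum of $1/(x_j-x_i)$ over pairs $i\le l<j$ at distance less than $\ell$. We claim that for both gases and $|l|\le R$,

$$\mathbb EP_l^*\le C\ell\rho^2\log\rho. \tag{S14}$$

Apply (S4) to $\xi_i=\mathbf 1\{i>l\}\,(1-(x_i-x_l)/2\ell)_+$. Write

$$-\beta^{-1}\partial_i\mathcal H=\sum_{j:\,0<|x_i-x_j|<\ell}\frac1{x_i-x_j}+\mathcal R_i,$$

and let $m$ count the particles within $3\ell$ of $x_l$. Pairs that cross $l$ contribute at least $P_l^*/2$. The other close pairs contribute at least $-m^2/2\ell$. Thus

$$\mathbb EP_l^*\le C\,\mathbb E\Big[\frac{m^2}\ell+\sum_i\xi_i|\mathcal R_i|\Big].$$

By (S6) and Lemma 5, or by (G1), it is overwhelming that $m\le C\rho\ell$ and that $|\mathcal R_i|\le C\rho\log\rho$ wherever $\xi_i\ne0$. The complement is negligible by the moment bounds of Section S4. This proves (S14).

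*Step 3: contraction.* Run both gases by $dx=-\nabla\mathcal H\,dt+\sqrt2\,dB$, started in equilibrium, using the same Brownian motion for equal labels. For convex Hamiltonians with logarithmic repulsion and any $\beta>0$, this equation has a unique strong solution in the closed chamber, with no reflection term [28]. The Gibbs measure is invariant [29].

The noise cancels in $v_l=g_l-\tilde g_l$. For bookkeeping, extend both configurations to all integer labels by fictitious particles at spacing $\ell$, which contribute neither to $P$ nor to $P^*$. At the edge this makes $v_l=0$ for $l\ge0$.

With $r_{ij}=x_j-x_i$, put

$$c_{ij}=\int_0^1\big|\phi'\big(tr_{ij}+(1-t)\tilde r_{ij}\big)\big|\,dt,\qquad Q_l(v)=\sum_{i\le l<j}c_{ij}\sum_{m=i}^{j-1}v_m .$$

Then $Q_l(v)=\tilde P_l-P_l$. By (S12), the real spacings satisfy

$$\beta^{-1}\dot v_l=\Delta Q_l(v)-(K_lg_l-\tilde K_l\tilde g_l).$$

For $m<l$, the coefficient of $v_m$ in $\Delta Q_l(v)$ is $\sum_{i\le m}(c_{il}-c_{i,l+1})$. It is nonnegative because $|\phi'|$ is nonincreasing, and the case $m>l$ is symmetric. Therefore, for every $l$,

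$$\mathbf 1\{v_l>0\}\,\Delta Q_l(v)\le\Delta Q_l(v_+).$$

Moreover $\sum_{m=i}^{j-1}(v_m)_+\le r_{ij}$ and $c_{ij}\le\mathbf 1\{\min(r_{ij},\tilde r_{ij})<\ell\}/(r_{ij}\tilde r_{ij})$. Hence $0\le Q_l(v_+)\le P_l^*+\tilde P_l^*$.

Let $\chi_l=(1-|l|/R)_+$. Its Laplacian is positive only at $\pm R$, where it equals $1/R$. Summation by parts gives

$$\frac1\beta\frac d{dt}\sum_l\chi_l(v_l)_+\le\frac1R\sum_{l=\pm R}(P_l^*+\tilde P_l^*)-\sum_l\chi_l\,\mathbf 1\{v_l>0\}\,(K_lg_l-\tilde K_l\tilde g_l).$$

On the event (S13), each term of the last sum is at least $\chi_lK_l(v_l)_+$. On its complement the term is at least $-\tilde K_l\tilde g_l$, which contributes negligibly, as does $(v_l)_+\le g_l$.

Take expectations and average over a time interval $[0,T]$, with $T$ so large that the initial value divided by $T$ is negligible. At a uniformly chosen time, the two configurations form a coupling of the Gibbs measures. By (S13) and (S14),

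$$\mathbb E\sum_l\chi_l(v_l)_+\le C\log\rho\times\begin{cases}\ell^2\rho/R\asymp\rho^{-11/10}&\text{in the bulk},\\ \ell^{3/2}\rho/R\asymp\rho^{-4/5}&\text{at the edge}.\end{cases}$$

This proves the lemma. ∎

*Proof of Theorem 2(i) in the bulk.* Choose $k'$ uniformly at random with $|k'-n/2|\le R$. We first check that $(\rho g_l^G)_l$ converges to the Palm spacings of $\mathrm{Sine}_\beta$.

Let $0\le f\le1$ be a continuous function of finitely many rescaled spacings, and let $f_j$ be its value around $y_j$. By (G1),

$$\mathbb Ef_{k'}=\frac1{2R}\int_{-R}^R\mathbb E\sum_j\mathbf 1\{\rho y_j\in[t,t+1]\}\,f_j\,dt+o(1).$$

By (G2) and Fatou's lemma, its lower limit is at least the Palm expectation of $f$. The same bound for $1-f$ gives convergence.

By Lemma 6, the sequence $(\rho g_l)_l$ is tight. Each of its limits lies, in the coordinatewise stochastic order, between $\sigma^{-1}$ and $\sigma$ times the Palm spacings. Let $\sigma\downarrow1$. ∎

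*Proof of Theorem 2(i) at the edge.* In the same way, Lemma 6 and (G3) show that the rescaled top spacings converge to those of $\mathrm{Airy}_\beta$. It remains to exclude a random common shift.

We first show that, for $1\le m\le8\sqrt\rho$,

$$\mathbb E(x_N-x_{N-m})+\mathbb E(y_n-y_{n-m})\le C(m/\rho)^{2/3}. \tag{S15}$$

By Lemma 6 it suffices to treat $y$. The law of $y_n$ is log-concave, so (G3) implies $\mathbb Ey_n\le2+Cn^{-2/3}$.

The $y_j$ are the eigenvalues of a symmetric tridiagonal matrix with independent entries $N(0,2)/\sqrt{\beta n}$ on the diagonal and $\chi_{\beta(n-i)}/\sqrt{\beta n}$ next to it, where $\chi_a$ denotes a chi variable [30]. Take unit vectors with a half-sine profile on $m+1$ nonadjacent blocks of length $L=\lceil(n/m)^{1/3}\rceil$ among the first $2(m+1)L$ coordinates. Their Rayleigh quotients have means at least $2-C(L^{-2}+mL/n)$ and variances at most $C/nL$. By the min–max principle,

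$$\mathbb Ey_{n-m}\ge2-C\big(L^{-2}+mL/n+\sqrt{m/nL}\big)\ge2-C(m/n)^{2/3}.$$

This proves (S15). By log-concavity, the same bound holds for the $L^2$ norms.

Condition our gas on the overwhelming convex set where $|x_j|\le C$ for all $j\ge N-\rho$. Let $\bar x_m$ be the mean of $x_{N-j}$ over $m\le j<2m$, and use the same notation for a vector $a$. The pair terms and the one-body terms of the Hessian give, respectively,

$$(\bar a_m-\bar a_{2m})^2\le\frac{C(x_N-x_{N-4m})^2}{m^2}\langle a,\nabla^2\mathcal H\,a\rangle,\qquad \bar a_m^2\le\frac C{\rho m}\langle a,\nabla^2\mathcal H\,a\rangle .$$

The Brascamp–Lieb inequality [26] states that $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2\mathcal H)^{-1}\nabla f\rangle$. With (S15), it bounds the standard deviation of $\bar x_m-\bar x_{2m}$ by $Cm^{-1/3}\rho^{-2/3}$. Sum this over dyadic scales up to $\sqrt\rho$ and use the second Hessian bound at the last scale. We obtain

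$$\rho^{2/3}\sqrt{\operatorname{Var}\bar x_m}\le C\big(m^{-1/3}+\rho^{-1/12}\big).$$

The same holds for $\bar y_m$.

For fixed $m$, the sequences $n^{2/3}(x_{N-j}-\bar x_m)$ and $n^{2/3}(y_{n-j}-\bar y_m)$ depend only on the spacings, so they have the same limit. Replacing $\bar x_m$ and $\bar y_m$ by their expectations changes them by $O(m^{-1/3})+o(1)$ in $L^2$.

Let $m\to\infty$ slowly with $N$, and set $c_N=\mathbb E\bar x_m-\mathbb E\bar y_m+2$. Then (G3) gives the convergence to $\mathrm{Airy}_\beta$, and Lemma 5 gives $c_N=\gamma_N+\log4+o(1)$. ∎

---

**References**

[1] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

[2] J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).

[3] P. Bourgade, L. Erdős and H.-T. Yau, Duke Math. J. **163**, 1127 (2014); Commun. Math. Phys. **332**, 261 (2014). Statement (G1) is the rigidity theorem of the second paper.

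[4] L. Erdős and H.-T. Yau, J. Eur. Math. Soc. **17**, 1927 (2015).

[5] M. Shcherbina, J. Math. Phys. **55**, 043504 (2014).

[6] F. Bekerman, A. Figalli and A. Guionnet, Commun. Math. Phys. **338**, 589 (2015).

[7] M. Krishnapur, B. Rider and B. Virág, Commun. Pure Appl. Math. **69**, 145 (2016).

[8] P. Bourgade and J. Huang, arXiv:2607.07617.

[9] E. Levin and D. S. Lubinsky, Constr. Approx. **29**, 247 (2009).

[10] H. Kunz, Ann. Phys. **85**, 303 (1974).

[11] A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit and G. Schehr, Phys. Rev. Lett. **119**, 060601 (2017).

[12] R. Díaz Hernández Rojas, C. S. Hidalgo Calva and I. Pérez Castillo, arXiv:1803.11269.

[13] M. Aizenman, S. Jansen and P. Jung, Ann. Henri Poincaré **11**, 1453 (2010).

[14] Ph. Choquard, P. J. Forrester and E. R. Smith, J. Stat. Phys. **33**, 13 (1983).

[15] S. Jansen, E. H. Lieb and R. Seiler, Commun. Math. Phys. **285**, 503 (2009).

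[16] S. Jansen, J. Math. Phys. **53**, 123306 (2012).

[17] R. Ducatez, arXiv:1806.07681.

[18] K. A. Muttalib, Y. Chen, M. E. H. Ismail and V. N. Nicopoulos, Phys. Rev. Lett. **71**, 471 (1993).

[19] E. Bogomolny, O. Bohigas and M. P. Pato, Phys. Rev. E **55**, 6707 (1997).

[20] J. Choi and K. A. Muttalib, arXiv:1006.1141.

[21] P. J. Forrester, J. Stat. Phys. **76**, 331 (1994); arXiv:2011.11783.

[22] D. Ruelle, Commun. Math. Phys. **18**, 127 (1970).

[23] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[24] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, Commun. Pure Appl. Math. **69**, 1815 (2016).

[25] L.-C. Tsai, Probab. Theory Relat. Fields **166**, 801 (2016).

[26] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[27] Y. R. Pei, arXiv:2609.28503.

[28] E. Cépa and D. Lépingle, Probab. Theory Relat. Fields **107**, 429 (1997); D. Lépingle, arXiv:0910.1820.

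[29] L. Ambrosio, G. Savaré and L. Zambotti, Probab. Theory Relat. Fields **145**, 517 (2009).

[30] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).
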